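\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\sT}{{\mathsf{T}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\operatorname{av}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\range}{\operatorname{range}}
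\def\<{\langle}
\def\>{\rangle}

\title{The estimation error of adaptive first order methods:\\ non-Gaussian data and linearly many iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First order methods access a data matrix only by multiplying it with vectors. For high-dimensional regression and low-rank matrix estimation with Gaussian data, Celentano, Montanari and Wu showed that Bayes approximate message passing (AMP) has the smallest estimation error among such methods, provided that the number of iterations is bounded and the updates are Lipschitz and act row by row. Later work removed either the Gaussian assumption or the row-wise structure, again for a bounded number of iterations.

We remove all of these restrictions together. The matrix entries are i.i.d.\ with a smooth positive density and four finite moments, and no moment beyond the second has to match the Gaussian one. The algorithm may compute up to $cn$ products, chosen by arbitrary measurable rules. In regression we require an arbitrarily small amount of Gaussian noise before the link function. We prove that the state evolution of Bayes AMP still bounds the error from below, both round by round and at its fixed point. The order $n$ is the best possible. In low-rank estimation the bound depends on the variance of the noise and not on its Fisher information. Hence some problems that PCA solves after an entrywise transformation require $\Omega(n)$ products with the original matrix.
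\end{abstract}

\section{Introduction}

Large estimation problems are usually solved by iterations whose main cost is multiplication by the data matrix $X\in\R^{n\times p}$ or by its transpose. Gradient methods, Krylov methods and approximate message passing (AMP) all have this form. With $\min(n,p)$ products one can read the whole matrix, and then compute any estimator. \emph{How accurate can an estimator be if it uses only a small fraction of that number, and does the answer depend on the distribution of the entries?}

Celentano, Montanari and Wu \cite{CMW20} answered the first question for a class that they called general first order methods (GFOMs). A GFOM runs for a bounded number of iterations and applies a fixed Lipschitz function to each row of its iterates. For Gaussian matrices, they proved that Bayes AMP is optimal in this class. Montanari and Wu \cite{MW22} gave two extensions, for regression and for symmetric rank-one estimation. One allows non-Gaussian entries and keeps row-wise updates. The other allows non-separable Lipschitz updates and keeps Gaussian entries. In both, the number of iterations is bounded.

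These proofs first determine the limiting distribution of the iterates of each algorithm, and then optimize over algorithms. Universality theorems supply the first step for row-wise methods \cite{BLM15,CL21,DK26}, up to a number of iterations that is a power of $\log n$ \cite{Han24}. For general methods this step fails. Lovig, Wang and Fan \cite{LWF25} exhibit a non-separable Lipschitz AMP whose second iterate already has a non-universal limit.

Other lower bounds rely on Gaussian noise. Simchowitz, El Alaoui and Recht \cite{SAR18} allow arbitrary adaptive products, and show that of order $\log n$ are needed to find a uniformly random spike. For polynomial estimators in the spiked Wigner model, optimality of Bayes AMP is known at constant degree \cite{MWe25}, at degree $o(n^{1/60})$ \cite{Li26}, and, under a stability condition, at degree $o(n)$ \cite{FJSW26}. With non-Gaussian noise, however, transforming the entries of $X$ gives efficient algorithms that beat the Gaussian threshold \cite{LKZ15,PWBM18,JCL21}.

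We show that the lower bounds of \cite{CMW20} hold for non-Gaussian matrices, for arbitrary adaptive algorithms, and for a linear number of products. As there, we study two families of problems. In both, $Z\in\R^{n\times p}$ has i.i.d.\ entries with mean zero and variance one.
\begin{description}
\item[High-dimensional regression.] The design is $X=Z/\sqrt n$, with rows $x_i$. The response $y_i$ is a noisy function of $\<x_i,\theta\>$, and the unknown is $\theta\in\R^p$. We put $r=1$.
\item[Low-rank matrix estimation.] The data matrix is $X=\lambda\theta^\sT/n+Z/\sqrt n$, with $\lambda\in\R^{n\times r}$ and $\theta\in\R^{p\times r}$. The unknown is $\theta$. We put $y=0$.
\end{description}
Side information $u_i$ is attached to each row, and $v_j$ to each column.

An \emph{adaptive first order method} receives $y,u,v$ and an independent random seed. At each step it makes either a \emph{left query} $a\in\R^n$, with answer $X^\sT a$, or a \emph{right query} $b\in\R^p$, with answer $Xb$. Answers are exact. Each query, its side, and the final output $\hat\theta\in\R^{p\times r}$ are arbitrary measurable functions of what has been received so far. The method has \emph{depth} $t$ if its queries always split into $2t$ consecutive, possibly empty, blocks that are alternately left and right, starting with left. Queries inside a block may be adaptive. Every method has depth $\infty$. A GFOM with $t$ iterations has depth $t$ and makes $(2t-1)r$ queries.

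We let $n,p\to\infty$ with $n/p\to\delta\in(0,\infty)$, while $r$ and all distributions stay fixed. Section~\ref{sec:examples} describes two examples. Section~\ref{sec:main} states the lower bounds, and Section~\ref{sec:apply} evaluates them on the examples. Section~\ref{sec:proof} gives the proof, with the supporting lemmas proved in the appendices.

\section{Two examples}\label{sec:examples}

In both examples there is no side information. The $\theta_j$ are i.i.d.\ from a symmetric law on three points $\{0,\pm\mu\}$, and we write $\snr=\E\theta_j^2>0$.

\subsection*{Example \#1: Sparse phase retrieval with a non-Gaussian design}

Let $y_i=|\<x_i,\theta\>+\sigma g_i|$, with $\sigma>0$ and $g_i$ standard normal. A typical procedure computes a spectral initialization by power iteration. It then takes gradient steps, with a line search, and keeps the largest coordinates after each step. Such a procedure uses a growing number of products, and its updates are discontinuous and non-separable. It is an adaptive first order method, but the theorems of \cite{CMW20,MW22} do not apply to it.

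\subsection*{Example \#2: Sparse PCA in non-Gaussian noise}

Let $r=1$ and $\lambda_i\sim\normal(0,1)$. PCA finds a vector correlated with $\theta$ when $\snr>\sqrt\delta$. Suppose that the noise has density $f$, score $\psi=-f'/f$ and Fisher information $I_f=\E\psi(z_{11})^2$. Then $I_f>1$ unless $f$ is Gaussian. Under regularity conditions, PCA applied to the matrix with entries $\psi(\sqrt n\,x_{ij})$ has the lower threshold $\sqrt\delta/I_f$ \cite{JCL21}. A first order method can read individual columns, and can pack several entries into one exact real answer. One may therefore ask whether it can obtain part of this gain without reading a positive fraction of the matrix.

\section{Main results}\label{sec:main}

We use two assumptions on the matrix.
\begin{itemize}
\item[\textsf{A1.}] The entries $z_{ij}$ are i.i.d.\ with mean $0$, variance $1$ and finite fourth moment.
\item[\textsf{A2.}] They have a positive density $f\in C^2(\R)$, and $\psi=-f'/f$ has a bounded derivative.
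\end{itemize}
After normalization, these hold for the Gaussian and logistic laws, and for Student laws with more than four degrees of freedom. They also hold for any bounded variable plus an arbitrarily small independent Gaussian. Symmetry and log-concavity are not required.

A loss $\ell:\R^r\times\R^r\to[0,\infty)$ is \emph{admissible} if it is continuous and $x\mapsto\sqrt{1+\ell(x,d)}$ is Lipschitz, uniformly in $d$. This includes the squared error and all quadratically-bounded losses in the sense of \cite{CMW20}.

In both models the pairs $(\theta_j,v_j)$ are i.i.d.\ copies of $(\Theta,V)$. For an $r\times r$ matrix $Q\succeq0$ and an independent standard normal vector $G$, put
\[
O_\Theta(Q)=(Q^{1/2}\Theta+G,\,V),\qquad
\cV(Q)=\E\big[\E[\Theta|O_\Theta(Q)]^{\otimes2}\big],\qquad
R_\ell(Q)=\inf_{d(\cdot)}\E\,\ell\big(\Theta,d(O_\Theta(Q))\big),
\]
where $x^{\otimes 2}=xx^\sT$. For the squared error, $R_\ell(Q)=\E\|\Theta\|^2-\operatorname{Tr}\cV(Q)$. Each model comes with a second map $\cH$, defined below. For $\eta\ge0$, set $\hat Q_0^\eta=0$ and
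\begin{equation}\label{eq:se}
Q^\eta_{t}=\cH(\hat Q^\eta_{t-1})+\eta I_r,\qquad \hat Q^\eta_t=\delta^{-1}\cV(Q^\eta_t)+\eta I_r,\qquad t\ge1.
\end{equation}
At $\eta=0$ this is the state evolution of Bayes AMP. Define
\[
Q_t=Q_t^0\quad(t<\infty),\qquad Q_\infty=\lim_{\eta\downarrow0}\lim_{t\to\infty}Q_t^\eta .
\]
The limits exist because $\cV$ and $\cH$ are bounded and monotone (Lemma~\ref{lem:scalar}). We write $P_{\hat\theta}$ for the orthogonal projection onto the column span of $\hat\theta$.

\subsection{High-dimensional regression}

\begin{itemize}
\item[\textsf{R1.}] $\E\Theta^2<\infty$, and $\Theta$ is not a function of $V$. The pairs $(w_i,u_i)$ are i.i.d.\ copies of $(W,U)$.
\item[\textsf{R2.}] $y_i=h(\<x_i,\theta\>+\sigma g_i,w_i)$, where $h$ is measurable, $\sigma>0$ and $g\sim\normal(0,I_n)$. The variables $Z$, $g$, $(\theta,v)$ and $(w,u)$ are independent.
\end{itemize}
Let $\rho=\E\Theta^2/\delta$, and let $G_0,G_1$ be standard normal, independent of each other and of $(W,U)$. For $\hat Q\in[0,\rho]$, put
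\begin{equation}\label{eq:Hreg}
\tilde\tau^2=\rho-\hat Q+\sigma^2,\qquad Y=h(\hat Q^{1/2}G_0+\tilde\tau G_1,W),\qquad
\cH(\hat Q)=\frac1{\tilde\tau^2}\E\big[\E[G_1|Y,G_0,U]^2\big].
\end{equation}
For $\hat Q>\rho$, replace $\hat Q$ by $\rho$ in these formulas.

\begin{theorem}\label{thm:reg}
Assume \textsf{A1}, \textsf{A2}, \textsf{R1}, \textsf{R2}. Fix $t\in\{1,2,\dots,\infty\}$, an admissible loss $\ell$, and $\eps>0$. There is $c>0$ such that the following holds for all large $n$. Every adaptive first order method of depth $t$ that makes at most $cn$ queries satisfies, with probability at least $1-\eps$,
\begin{align}
\frac1p\sum_{j=1}^p\ell(\theta_j,\hat\theta_j)&\ge R_\ell(Q_t)-\eps,\label{eq:loss}\\
\frac1p\,\theta^\sT P_{\hat\theta}\,\theta&\preceq\cV(Q_t)+\eps I_r.\label{eq:overlap}
\end{align}
For methods that make $o(n)$ queries, the probability tends to one.
\end{theorem}

The bound \eqref{eq:overlap} remains informative when $\theta$ is identifiable only up to a sign or a rotation.

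\subsection{Low-rank matrix estimation}

\begin{itemize}
\item[\textsf{M1.}] The pairs $(\lambda_i,u_i)$ are i.i.d.\ copies of $(\Lambda,U)$, and $\E\|\Lambda\|^2+\E\|\Theta\|^2<\infty$. The variables $Z$, $(\theta,v)$ and $(\lambda,u)$ are independent.
\end{itemize}
Put $O_\Lambda(\hat Q)=(\hat Q^{1/2}\Lambda+G,U)$ and
\begin{equation}\label{eq:H}
\cH(\hat Q)=\E\big[\E[\Lambda|O_\Lambda(\hat Q)]^{\otimes2}\big].
\end{equation}

\begin{theorem}\label{thm:mat}
Assume \textsf{A1}, \textsf{A2}, \textsf{M1}. Fix $t\in\{1,2,\dots,\infty\}$, an admissible loss $\ell$, and $\eps>0$. There is $c>0$ such that, for all large $n$, every adaptive first order method of depth $t$ that makes at most $cn$ queries satisfies \eqref{eq:loss} and \eqref{eq:overlap} with probability at least $1-\eps$. For methods that make $o(n)$ queries, the probability tends to one.
\end{theorem}

\subsection{Discussion}

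For finite $t$, the bounds are the errors predicted for Bayes AMP. They are therefore tight wherever its state evolution is valid; see \cite{CMW20} for Gaussian entries and \cite{BLM15,CL21,MW22} for other laws. For $r=1$, Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:crossing}
Q_\infty=\inf\{q\ge0:\ \Phi(q)<q\},\qquad \Phi(q)=\cH(\cV(q)/\delta).
\end{equation}
Thus $Q_\infty=\lim_tQ_t$ whenever $\Phi$ passes below the diagonal at its first fixed point. The perturbation by $\eta$ is needed because power iteration can leave an unstable fixed point at zero. The budget $cn$ has the optimal order whenever Bayes AMP is statistically suboptimal, since $p$ queries reveal $X$. Our constant $c$ depends on the model and is not explicit.

Neither \textsf{A2} nor the condition $\sigma>0$ can simply be dropped. If the entries of $X$ take finitely many values, a single generic right query determines $X$. If $y=X\theta$ with Gaussian $X$, and $\Theta$ takes finitely many values, then $y_1$ and the first row of $X$ determine $\theta$. Both procedures are unstable, and for stable methods the two conditions are unnecessary.

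To state this, call a method \emph{Lipschitz} if the number and the sides of its queries are fixed independently of $n$, and its queries and output are Lipschitz functions of $y$ and the earlier answers. The Lipschitz constants, for the Euclidean norms, must be bounded uniformly in $n,u,v$ and the seed. The values at zero must have norm $O_P(\sqrt n)$.

\begin{corollary}\label{cor:lip}
Let $t<\infty$, and let $\ell$ be admissible and pseudo-Lipschitz of order two. For Lipschitz methods of depth $t$, the bound \eqref{eq:loss} holds with probability tending to one without \textsf{A2}, and with $\sigma=0$ allowed. In regression we assume here that $\E|W|^2<\infty$, that $|h(x,w)|\le C(1+|x|+|w|)$, and that either $Z$ is Gaussian or each $h(\cdot,w)$ is continuous almost everywhere.
\end{corollary}

This contains the lower bounds in Theorems 1 and 2 of \cite{CMW20}. (Their regression recursion starts from $\hat Q_0=\cV(0)/\delta$, which can only increase $Q_t$.) It also covers non-separable updates on, for instance, Rademacher matrices.

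The proof does not compute the distribution of the iterates. Like \cite{SAR18}, it follows the overlap between the signal and the span of the queries. For Gaussian matrices, the part of $Z$ that has not been queried is a fresh Gaussian matrix \cite{Bol14,BM11}. For other laws it depends on the answers, and three steps replace this fact.
(1)~Given the answers, $Z$ has a density on an affine space. Integration by parts on this space shows that the score of a typical row still contains an independent Gaussian summand. The vector fields are built from Stein kernels, in the spirit of \cite{Ste86,Cha09}. All errors are bounded by operator norms of entrywise functions of $Z$, so they are uniform over the possible queries.
(2)~We turn this summand into a comparison with a scalar channel, by a limit-of-experiments argument in the style of H\'ajek and Le Cam \cite{vdV98}. In regression we first make the posterior a product measure, using a decomposition known from \cite{BB19,MW24}.
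(3)~Localized queries do reveal non-Gaussian noise. We handle them by measuring overlap through a vector with bounded entries, which we construct by convex optimization.

\section{Applying the general lower bounds}\label{sec:Application}\label{sec:apply}

Say that \emph{weak recovery needs linearly many queries} if for every $\eps>0$ there is $c>0$ with the following property. For all large $n$, every adaptive first order method with at most $cn$ queries satisfies $|\<\hat\theta,\theta\>|\le\eps\|\hat\theta\|\|\theta\|$ with probability at least $1-\eps$. We assume \textsf{A1} and \textsf{A2} in this section.

\subsection*{Example \#1: Sparse phase retrieval}

\begin{corollary}\label{cor:pr}
If $2\delta<(1+\sigma^2/\rho)^2$, and in particular if $\delta\le1/2$, then weak recovery needs linearly many queries.
\end{corollary}

The condition involves neither the fraction of nonzero coordinates nor the law of the design.

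\subsection*{Example \#2: Sparse PCA}

\begin{corollary}\label{cor:pca}
If $\snr<\sqrt\delta$, then weak recovery needs linearly many queries.
\end{corollary}

This answers the question in Section~\ref{sec:examples}. Throughout the range $\sqrt\delta/I_f<\snr<\sqrt\delta$ gained by the entrywise transformation, $o(n)$ products with $X$ give no correlation with the signal. The ratio $I_f$ between the endpoints is arbitrarily large for a Rademacher variable plus a small Gaussian.

\section{Proof of main results}\label{sec:proof}

We prove the two theorems together. It suffices to show that \eqref{eq:loss} and \eqref{eq:overlap} hold with probability tending to one for any sequence of methods with $o(n)$ queries, along any subsequence of $n$. Indeed, if no $c$ worked for some $\eps$, then taking $c=1,1/2,1/3,\dots$ would produce a sequence violating this statement.

Fix such a sequence. Append the columns of $\hat\theta$ as right queries, and pad with zero right queries, so that there are exactly $T=o(n)$ queries. This does not change the depth. Let $\cL_k\subseteq\R^n$ and $\cR_k\subseteq\R^p$ be the spans of the left and right queries among the first $k$. We write $\av_i$ for the average over an index $i$, and $C$ for constants independent of $n$.

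In regression, put $\tilde y=X\theta+\sigma g$ and $\lambda=g/\sigma$. In \eqref{eq:Hreg}, write $\tilde\tau G_1=(\rho-\hat Q)^{1/2}G_2+\sigma G_3$ with independent standard normals $G_2,G_3$, and put
\[
\tilde Y=\hat Q^{1/2}G_0+\tilde\tau G_1,\qquad\Lambda=G_3/\sigma,\qquad O_\Lambda(\hat Q)=(Y,G_0,U).
\]
Since $\E[\Lambda|G_0,G_1,W,U]=G_1/\tilde\tau$, formula \eqref{eq:H} now holds in both models.

\subsection{Reduction to light subspaces}

Let $K=(n/T)^{1/4}\to\infty$. Let $\bar\theta,\bar\lambda$ be obtained by clipping the entries of $\theta,\lambda$ to $[-K,K]$. By the law of large numbers, there is a deterministic $\gamma=\gamma_n\to0$, with $\gamma\ge1/K=K\sqrt{T/n}$, such that the events
\begin{align*}
\Omega_\theta&=\big\{\|\theta-\bar\theta\|_F\le\gamma\sqrt n,\ \ \|\theta^\sT\theta/n-\E\Theta^{\otimes2}/\delta\|_F\le\gamma\big\},\\
\Omega_\lambda&=\big\{\|\lambda-\bar\lambda\|_F\le\gamma\sqrt n,\ \ \|\lambda^\sT\lambda/n-\E\Lambda^{\otimes2}\|_F\le\gamma\big\}
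\end{align*}
have probability tending to one. A subspace $\cR\subseteq\R^p$ is \emph{$\hat Q$-light} if there is a matrix $m$, called a \emph{witness}, with
\begin{equation}\label{eq:light}
m\in[-K,K]^{p\times r},\qquad m^\sT m\preceq n\hat Q,\qquad\|P_\cR(\theta-m)\|_F\le3\gamma\sqrt n .
\end{equation}
A subspace $\cL\subseteq\R^n$ is \emph{$Q$-light} if the same holds with $\cL,\lambda,Q$ in place of $\cR,\theta,\hat Q$ and with $m\in[-K,K]^{n\times r}$. Lightness passes to subspaces, and $\{0\}$ is $0$-light. The witnesses form a compact convex set, and we always use the one of least norm.

\begin{proposition}\label{prop}
Fix $Q,\hat Q\succeq0$ and $\eta>0$. With probability tending to one, the following hold for all $k\le T$.
\begin{enumerate}
\item[(a)] If $\cR_k$ is $\hat Q$-light, then $\cL_k$ is $(\cH(\hat Q)+\eta I_r)$-light.
\item[(b)] If $\cL_k$ is $Q$-light, then $\cR_k$ is $(\delta^{-1}\cV(Q)+\eta I_r)$-light.
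\item[(c)] If $\cL_T$ is $Q$-light, then $\av_j\ell(\theta_j,\hat\theta_j)\ge R_\ell(Q)-\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:reg} and \ref{thm:mat}]
Fix $\eta>0$, and first let $t<\infty$. At the end of the first left block, the right span is $\{0\}$. By (a), the left span is then $Q_1^\eta$-light. It does not change during the next block, so by (b) the right span at the end of that block is $\hat Q_1^\eta$-light. After $2t$ such steps, $\cL_T$ is $Q_t^\eta$-light and $\cR_T$ is $\hat Q_t^\eta$-light, with probability tending to one.

For $t=\infty$, let $(Q_\infty^\eta,\hat Q_\infty^\eta)$ be the limit of \eqref{eq:se}. It is a fixed point by Lemma~\ref{lem:scalar}. Apply the proposition once, at these two levels. Both spans are light at $k=0$. Each query leaves one span unchanged, and (a) or (b) then shows that the other is still light. By induction, the same conclusion holds for $\cL_T$ and $\cR_T$.

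In both cases, (c) bounds the loss below by $R_\ell(Q_t^\eta)-\eta$. The column span of $\hat\theta$ lies in $\cR_T$, so \eqref{eq:light} gives $\theta^\sT P_{\hat\theta}\theta/p\preceq\delta\hat Q_t^\eta+o(1)I_r$. Now let $\eta\downarrow0$. By Lemma~\ref{lem:scalar}, $Q_t^\eta\to Q_t$, the map $\cV$ is continuous, and $R_\ell$ is lower semicontinuous.
\end{proof}

\subsection{Row and column experiments}

In the \emph{row experiment}, let $\tau$ be the last $k\le T$ for which $\cR_k$ is $\hat Q$-light. In the \emph{column experiment}, let $\tau$ be the last $k\le T$ for which $\cL_k$ is $Q$-light. The table defines, in each case, a $\sigma$-field $\cG_0$, hidden variables $\beta_i$, side variables, and a precision $\Gamma$. The index $i$ runs over rows or columns accordingly, and $\Delta=(\rho-\hat Q)_+$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c}
Experiment&$\cG_0$ is generated by $u,v$, the seed, and&$\beta_i$&Side variable&$\Gamma$\\\hline
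Low-rank, rows&$\lambda,\theta$&$\lambda_i$&$u_i$&$\hat Q$\\
Low-rank, columns&$\lambda,\theta$&$\theta_i$&$v_i$&$Q$\\
Regression, columns&$g,\theta,w$&$\theta_i$&$v_i$&$Q$\\
Regression, rows&$\tilde y,\theta,w$&$\tilde y_i$&$(y_i,u_i)$&$\frac1{\Delta+\sigma^2}-\frac1{\rho+\sigma^2}$
\end{tabular}
\end{center}

Let $\cG$ be generated by $\cG_0$, the time $\tau$, and the first $\tau$ answers. In the regression column experiment we also include $X\theta$, regarded as the answer to a preliminary right query; together with $\cG_0$ it determines $y$. An observer who knows $\cG_0$ can run the method and stop it at time $\tau$, because a query is known before it is answered. Note that $P_{\cL_\tau}\lambda$ and $P_{\cR_\tau}\theta$ are always $\cG$-measurable. For regression rows, this follows from $\sigma^2P_{\cL_\tau}\lambda=P_{\cL_\tau}\tilde y-P_{\cL_\tau}X\theta$.

The scalar counterpart of the hidden and side variables is $(\Lambda,U)$, $(\Theta,V)$ or $(\tilde Y,(Y,U))$. Call its first component $\beta$. Let $\nu$ be the conditional law of $\beta$ given the second component, viewed as a random point in the space of probability measures with the weak topology. Let $\nu_i$ be this kernel evaluated at the $i$-th side variable. Both $\beta_i$ and $\nu_i$ are $\cG_0$-measurable. Given $J\succeq0$, define for $S\in\range J$
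\[
\pi(\mathrm dx\,|\,\nu,S)\propto\exp\big(\<x,S\>-\<x,Jx\>/2\big)\,\nu(\mathrm dx).
\]
This is the posterior of $\beta$ given $\nu$ and $S=J\beta+J^{1/2}G$. It is weakly continuous in $(\nu,S)$.

The first lemma concerns an observer who sees all of $X$. It is proved in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:product}
In each experiment there are a $\sigma$-field $\cD$, a fixed matrix $J\succeq0$, and $\cD$-measurable vectors $S_i\in\range J$ with the following properties. Write $N_i=S_i-J\beta_i$.
\begin{enumerate}
\item[(a)] The $\nu_i$ and the entire run of the method are $\cD$-measurable. The $\beta_i$ are independent given $\cD$.
\item[(b)] The empirical law of $(\beta_i,\nu_i,N_i)$ converges weakly in probability to the law of $(\beta,\nu,N)$, where $N\sim\normal(0,J)$ is independent of $(\beta,\nu)$.
\item[(c)] For bounded continuous $\varphi$, we have $\E\av_i\big|\E[\varphi(\beta_i)|\cD]-\pi(\varphi|\nu_i,S_i)\big|\to0$.
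\end{enumerate}
\end{lemma}

The next lemma is the main step, and is proved in Appendix~\ref{app:gauss}. When $J\succeq\Gamma$, it says that $N_i$ has a Gaussian summand of covariance $J-\Gamma$ that the stopped method has not seen. Here and in Lemma~\ref{lem:product}, the probability space may be enlarged by independent variables.

\begin{lemma}\label{lem:gauss}
In each experiment there are random vectors $H_i$ such that, for every $s\in\R^r$,
\[
\E\av_i\Big|e^{\<s,Js\>/2}\,\E[e^{\ii\<s,N_i\>}|\cG]-e^{\<s,\Gamma s\>/2}\,\E[e^{\ii\<s,H_i\>}|\cG]\Big|\to0 .
\]
\end{lemma}

Appendix~\ref{app:compare} combines the two lemmas as follows.

\begin{lemma}\label{lem:compare}
Let $E=E_n\in\cG$ satisfy $\liminf\P(E)>0$, and let $\sA$ be a compact metric space. Let $(d_i)$ be a $\cG$-measurable vector with entries in $\sA$. Suppose that on $E$ it belongs to a $\cD$-measurable list of $e^{o(n)}$ vectors. Let $I$ be an independent uniform index.

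In a row experiment, every subsequential limit of the law of $(\lambda_I,d_I)$ given $E$ is the law of a pair $(\Lambda,d)$, where $d$ is a randomized function of $O_\Lambda(\hat Q)$. In a column experiment the same holds with $\theta_I,\Theta,O_\Theta(Q)$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop}}

\emph{Part (c).} Use the column experiment and the event $E=\{\tau=T,\ \av_j\ell(\theta_j,\hat\theta_j)<R_\ell(Q)-\eta\}\in\cG$. Suppose that $\P(E)$ is bounded below along a subsequence. Apply Lemma~\ref{lem:compare} to $\hat\theta\,\mathbf 1\{\tau=T\}$, with a list of size one and the space $\sA$ of Lemma~\ref{lem:scalar}. By the portmanteau theorem, we obtain an estimator based on $O_\Theta(Q)$ with risk at most $R_\ell(Q)-\eta$. This is impossible.

\emph{Part (a).} Use the row experiment. Put $Q'=\cH(\hat Q)$, and let $E_0\in\cG$ be the event that $\cL_\tau$ is not $(Q'+\eta I_r)$-light. Since lightness passes to subspaces, it suffices to prove $\P(E_0)\to0$. Suppose instead that $\P(E_0)$ is bounded below along a subsequence.

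Fix $C_0>(\E\|\Lambda\|^2)^{1/2}$. For each $k$, take a $\gamma\sqrt n$-net $\mathcal N_k$, in Frobenius norm, of
\[
\{b\in\R^{n\times r}:P_{\cL_k}b=b,\ \|b\|_F\le C_0\sqrt n\}.
\]
We obtain it from a fixed net through the Gram--Schmidt basis of the queries. Its size is at most $(1+2C_0K)^{rT}=e^{o(n)}$, since $T=n/K^4$. For $b\in\mathcal N_k$, let $m(k,b)$ be the least-norm minimizer of the convex function
\[
F(m)=\lambda_{\max}(m^\sT m/n-Q')\quad\text{over}\quad\{m\in[-K,K]^{n\times r}:\|P_{\cL_k}m-b\|_F\le2\gamma\sqrt n\},
\]
or zero if this set is empty. The matrices $m(k,b)$ form a $\cD$-measurable list of size $e^{o(n)}$. Let $m=m(\tau,b_*)$, where $b_*$ is the point of $\mathcal N_\tau$ nearest to $P_{\cL_\tau}\lambda$. Then $m$ is $\cG$-measurable.

On $\Omega_\lambda$, for large $n$, the matrix $\bar\lambda$ is feasible and $\|P_{\cL_\tau}(\lambda-m)\|_F\le3\gamma\sqrt n$. Hence $\eta<F(m)\le F(\bar\lambda)\le C$ on $E_0\cap\Omega_\lambda$, and in particular $\|m\|_F\le C\sqrt n$. With $e=\bar\lambda-m$ and $s\in[0,1]$,
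\[
(m+se)^\sT(m+se)=(1-s)\,m^\sT m+s\,(\bar\lambda^\sT\bar\lambda-e^\sT e)+s^2e^\sT e .
\]
Use $F(m)\le F(m+se)$ and the convexity of $\lambda_{\max}$, divide by $s$, and let $s\downarrow0$. This gives
\[
\eta<F(m)\le\lambda_{\max}\big((\bar\lambda^\sT\bar\lambda-e^\sT e)/n-Q'\big).
\]
The matrix on the right is bounded. So there is a finite set of unit vectors, independent of $n$, such that on $E_0\cap\Omega_\lambda$ and for large $n$ one of them satisfies
\begin{equation}\label{eq:toogood}
\av_i\<x,\lambda_i-m_i\>^2\le\<x,(\E\Lambda^{\otimes2}-Q')x\>-\eta/2 .
\end{equation}

In the low-rank model, pass to a subsequence and fix an $x$ for which \eqref{eq:toogood} has probability bounded below. Call this event $E$; it belongs to $\cG$. In regression, take $x=1$ and $E=E_0$. In both cases \eqref{eq:toogood} holds with conditional probability tending to one given $E$. Apply Lemma~\ref{lem:compare} with $d_i=\<x,m_i\>$ and $\sA=[-\infty,\infty]$. Passing to the limit in the truncated squared error, and then removing the truncation, gives an estimator of $\<x,\Lambda\>$ from $O_\Lambda(\hat Q)$ with mean squared error at most the right side of \eqref{eq:toogood}. By \eqref{eq:H}, this is $\eta/2$ less than the minimum possible, a contradiction.

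\emph{Part (b).} Repeat the argument in the column experiment, with $\theta$, $\cR_k$, $\E\Theta^{\otimes2}/\delta$ and $Q'=\cV(Q)/\delta$. The left side of \eqref{eq:toogood} acquires the factor $p/n\to1/\delta$. The corresponding event belongs to $\cG$ in both models, because $\theta$ is $\cG_0$-measurable. \qed

\begin{appendices}

\section{Technical lemmas}

We use two published facts about an $n\times p$ matrix $A$ with i.i.d.\ centered entries from a fixed law. If the fourth moment is finite, then $\|A\|_\op/\sqrt n\to(\E A_{11}^2)^{1/2}(1+\delta^{-1/2})$ in probability \cite{YBK88}. If the law is sub-Gaussian, then $\E\|A\|_\op\le C\sqrt n$ \cite{Ver12}.

\begin{lemma}\label{lem:scalar}
The maps $\cV,\cH$ are bounded, continuous and nondecreasing for $\preceq$, and \eqref{eq:crossing} holds when $r=1$. For an admissible loss, $R_\ell$ is nonincreasing and lower semicontinuous. The actions can be mapped into a compact metric space $\sA$ so that $\ell$ extends to a continuous map $\R^r\times\sA\to[0,\infty]$, and allowing randomized actions in $\sA$ does not change $R_\ell$.
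\end{lemma}

\begin{proof}
Boundedness follows from Jensen's inequality. Monotonicity holds because an observation at a lower level can be simulated from one at a higher level. In regression, to pass from $\hat Q$ to $\hat Q'<\hat Q\le\rho$, replace $G_0$ by $(\hat Q'/\hat Q)^{1/2}G_0+(1-\hat Q'/\hat Q)^{1/2}G$.

The joint law of $(\Theta,O_\Theta(Q))$ is continuous in $Q$ in total variation. So the minimum mean squared error (mmse) of a bounded function of $\Theta$ is continuous in $Q$. The square root of the mmse is $1$-Lipschitz in the estimand for the $L^2$ norm. Continuity therefore extends to $\<x,\Theta\>$, and hence to $\cV$. The same argument applies to $\cH$ in the low-rank model. In regression, $\cH=(\tilde\tau^2-\mathrm{mmse}(\tilde Y|O_\Lambda))/\tilde\tau^4$. The argument applies again, because $(\tilde Y,G_0)$ is a nondegenerate Gaussian pair with fixed marginals.

Let $r=1$. If $\Phi(q)<q$, then by continuity and monotonicity $Q_t^\eta\le q$ for all $t$ when $\eta$ is small. Conversely, $q=\lim_tQ_t^\eta$ satisfies $\Phi(q)\le q-\eta$. This proves \eqref{eq:crossing}.

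Identify an action $d$ with the function $(1+\ell(\cdot,d))^{-1/2}$. Let $\sA$ be the closure of this family, together with the zero function, for locally uniform convergence. It is compact by the Arzel\`a--Ascoli theorem, and $\ell$ extends continuously. By admissibility, each element of $\sA$ either has loss identically $+\infty$, or is a limit of actions whose losses have a common quadratic bound. Thus, for any law $\pi$ with finite second moment,
\[
\inf_{d\in\R^r}\int\ell(\cdot,d)\,\mathrm d\pi=\min_{d\in\sA}\int\ell(\cdot,d)\,\mathrm d\pi=\sup_{M<\infty}\min_{d\in\sA}\int(\ell(\cdot,d)\wedge M)\,\mathrm d\pi .
\]
The first equality uses dominated convergence and the second uses compactness. Apply this to the posterior. We find that $R_\ell$ is unchanged by enlarging the actions, and that $R_\ell=\sup_MR_{\ell\wedge M}$. Each $R_{\ell\wedge M}$ is continuous, by continuity in total variation.
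\end{proof}

\begin{lemma}\label{lem:stein}
Let $z$ have density $f$. Then $\psi(z)$ is centered and sub-Gaussian, and $\E\psi'(z)=I_f$. For every $\alpha>0$ there is a compactly supported $a\in C^2(\R)$ with $\E a(z)=1$ such that, with $\phi=\psi a-a'$, the numbers $\E[a\psi']$, $\E[\phi']$ and $\E[a\phi']$ are within $\alpha$ of $1$.
\end{lemma}

\begin{proof}
If $|\psi'|\le L$, then $f(z-s)\ge f(z)e^{s\psi(z)-Ls^2/2}$. Integrating gives $\E e^{s\psi}\le e^{Ls^2/2}$ for all $s$. Integration by parts gives $\E\psi'=\E\psi^2$ and $\E[z\psi]=1$.

We have $\phi f=-(af)'$, and $af$ ranges over all compactly supported $C^2$ functions. A function in $L^2(f)$ that is orthogonal to every such $\phi$ has zero distributional derivative, so it is constant. Hence we can let $\phi$ tend to the centered function $z$ in $L^2(f)$. For $F\in C^1$ we have $\E[aF']=\E[\phi F]$. Therefore
\[
\E a=\E[\phi z]\to1,\qquad\E[a\psi']=\E[\phi\psi]=\E\phi'\to1,\qquad\E[a\phi']=\E\phi^2\to1 .
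\]
Finally, divide $a$ by $\E a$.
\end{proof}

\section{Product posteriors (Lemma \ref{lem:product})}\label{app:product}

In every case, $\cD$ includes $X,u,v$ and the seed. We realize the signals as initial segments of i.i.d.\ sequences. Then, almost surely, $\theta^\sT\theta/n\to\E\Theta^{\otimes2}/\delta$ and $\max_j\|\theta_j\|/\sqrt n\to0$, and similarly for $\lambda$.

\paragraph{Low-rank, rows.} Add $\theta$ to $\cD$, and condition on it. The triples $(\lambda_i,u_i,x_i)$ are then i.i.d., which gives (a). The log-likelihood of $\lambda_i=b$ is
\[
L_i(b)=\sum_j\log f\big(\sqrt n\,x_{ij}-\<b,\theta_j\>/\sqrt n\big).
\]
Put $S_i=\nabla L_i(0)$ and $J=I_f\,\E\Theta^{\otimes2}/\delta$. Then $S_i\in\range J$, because each $\theta_j$ is. We have
\[
-\nabla^2L_i(b)=\frac1n\sum_j\psi'\big(z_{ij}+\<\lambda_i-b,\theta_j\>/\sqrt n\big)\,\theta_j^{\otimes2}\longrightarrow J
\]
in probability, uniformly for $b$ in compact sets, since $\psi'$ is bounded and continuous. Consequently
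\begin{equation}\label{eq:lan}
N_i=\frac1{\sqrt n}\sum_j\psi(z_{ij})\theta_j+o_P(1),\qquad L_i(b)-L_i(0)=\<b,S_i\>-\tfrac12\<b,Jb\>+o_P(1),
\end{equation}
the latter uniformly on compact sets. The first relation, the Lindeberg central limit theorem, and the law of large numbers over rows give (b).

By the second relation, the true posterior and $\pi(\cdot|\nu_i,S_i)$ are $o_P(1)$ apart in total variation after both are conditioned on a ball of radius $M$. The expected mass that either one gives to the complement has limit superior at most $\P(\|\Lambda\|\ge M)$. For the true posterior this is the tower property, and for $\pi$ it follows from (b) and continuity. Letting $M\to\infty$ proves (c).

\paragraph{Low-rank, columns.} Exchange the roles of $\lambda$ and $\theta$. Now $J=I_f\,\E\Lambda^{\otimes2}$.

\paragraph{Regression, columns.} Let $M=(\|X\|_\op^2I_p-X^\sT X)^{1/2}$ and $y'=M\theta+\sigma g'$, with an independent $g'\sim\normal(0,I_p)$. Add $\tilde y,y',w$ to $\cD$. Put $J_n=\|X\|^2_\op/\sigma^2$, which tends in probability to $J=(1+\delta^{-1/2})^2/\sigma^2$, and
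\begin{equation}\label{eq:Scol}
S=\sigma^{-2}(X^\sT\tilde y+My')=J_n\theta+X^\sT\lambda+Mg'/\sigma .
\end{equation}
The likelihood of $\theta$ is proportional to $\exp(\<\theta,S\>-J_n\|\theta\|^2/2)$, so the posterior is a product. Given $(X,\theta,v)$, the vector $S-J_n\theta$ is $\normal(0,J_nI_p)$. This gives (a) and (b). Part (c) follows because $\pi$ is jointly continuous in $(\nu,S,J)$ for $J>0$.

\paragraph{Regression, rows.} Add $\theta,y$ to $\cD$. Put $S_i=\<x_i,\theta\>/\sigma^2$ and $J=\sigma^{-2}-(\rho+\sigma^2)^{-1}>0$. Given $(X,\theta)$, the triples $(\tilde y_i,y_i,u_i)$ are independent. The density of the $i$-th with respect to the law of $(\tilde Y,Y,U)$ is proportional to $\exp(\tilde y_iS_i-J\tilde y_i^2/2)$. This gives (a), and (c) with no error.

Given $\theta$, the variables $\<x_i,\theta\>$ are i.i.d.\ and converge in law to $\normal(0,\rho)$. The law of the triple is continuous in total variation as a function of $\<x_i,\theta\>$. So the empirical law of $(\tilde y_i,\nu_i,S_i)$ converges to the law obtained with a $\normal(0,\rho)$ input. Under that law, Gaussian conditioning shows that $S\sim\normal(J\beta,J)$ given $(\beta,\nu)$. This is (b). \qed

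\section{The unobserved Gaussian summand (Lemma \ref{lem:gauss})}\label{app:gauss}

Write $\cL=\cL_\tau$ and $\cR=\cR_\tau$. In the regression column experiment, enlarge $\cR$ by the preliminary query $\theta$. Then $\dim\cL+\dim\cR\le2T$. Let $\Pi$ be the orthogonal projection $A\mapsto P_\cL^\perp AP_\cR^\perp$ on $\R^{n\times p}$. Given $\cG_0$, the matrix $Z$ has density proportional to $e^{-\Psi}$, where
\[
\Psi(Z)=-\sum_{i,j}\log f(z_{ij})+\frac\kappa2\big\|\tilde y-Z\theta/\sqrt n\big\|^2 .
\]
Here $\kappa=\sigma^{-2}$ in the regression row experiment. In the other three, $\kappa=0$ and all terms containing $\kappa$ are absent.

\subsection{Integration by parts given the answers}

\begin{lemma}\label{lem:ibp}
The matrix $Z-\Pi Z$ is $\cG$-measurable. Given $\cG$, the matrix $Z$ has density proportional to $e^{-\Psi}$ on the affine space $Z-\Pi Z+\range\Pi$.

Let $\xi(Z)$ be a bounded $C^1$ vector field with bounded derivative and values in $\range\Pi$. Let $F(Z)$ be a bounded $C^1$ function whose gradient grows at most linearly. Both may have $\cG$-measurable parameters, which are held fixed in all derivatives. Then
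\begin{equation}\label{eq:ibp}
\E[DF|\cG]=\E[\partial_\xi F|\cG],\qquad\text{where }D=\<\nabla\Psi,\xi\>-\dv\xi,\quad\partial_\xi F=\<\nabla F,\xi\>.
\end{equation}
\end{lemma}

\begin{proof}
Fix the variables in $\cG_0$. Answers about $X$ are then equivalent to answers about $Z$, and they determine $Z-\Pi Z$. Replace the queries after time $\tau$ by zero. Each query remains a function of the earlier answers. Let $\Pi_k$ be the projection after $k$ queries.

Suppose first that $Z$ is standard Gaussian. Given the first $k$ answers, the next answer is equivalent to $(\Pi_k-\Pi_{k+1})Z$. By induction and independence of orthogonal components, $\Pi_kZ$ is standard Gaussian on $\range\Pi_k$ given the first $k$ answers. The actual law has density proportional to $e^{-\Psi(Z)+\|Z\|_F^2/2}$ with respect to the Gaussian law. Bayes' formula gives the claimed conditional density.

Since $\xi$ takes values in $\range\Pi$, its divergence along the affine space equals its full divergence. The field $F\xi e^{-\Psi}$ and its divergence $(\partial_\xi F-DF)e^{-\Psi}$ are integrable on that space, because $\E[\|Z\|_F|\cG]<\infty$. Hence the divergence integrates to zero.
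\end{proof}

\subsection{A conditional convolution estimate}

We state the next lemma for rows. Its proof uses only that both dimensions are of order $n$, so it also applies to $Z^\sT$, with $\cL$ and $\cR$ exchanged.

\begin{lemma}\label{lem:flow}
Let $\omega$ be either $\psi$ or the identity, and let $\bar\omega=\E\omega'(z_{11})$. Let $b,c,e\in\R^{p\times r}$ be $\cG$-measurable. Suppose that on an event $\Omega\in\cG$ of probability tending to one, the entries of $b$ and $c$ are bounded by $CK$, and
\[
\|b\|_F+\|c\|_F+\|e\|_F+\kappa\|\theta\|\le C\sqrt n,\qquad\|P_\cR(b+c)\|_F\le C\gamma\sqrt n .
\]
Put $\Xi_i=n^{-1/2}\sum_j\omega(z_{ij})e_j\in\R^r$, where $e_j$ is the $j$-th row of $e$, and
\[
A=\frac{(\bar\omega b+c)^\sT e}n,\qquad
B=\frac{I_f\,b^\sT b+b^\sT c+c^\sT b+c^\sT c}n+\kappa\frac{\<b+c,\theta\>^2}{n^2},\qquad\Sigma=A+A^\sT-B .
\]
Suppose that $\Sigma\succeq\Sigma_0-\alpha_nI_r$ on $\Omega$, for a fixed symmetric $\Sigma_0$ and deterministic $\alpha_n\to0$. Then there are random vectors $H_i$ such that, for every $s\in\R^r$,
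\[
\E\av_i\Big|e^{\<s,\Sigma_0s\>/2}\,\E[e^{\ii\<s,\Xi_i\>}|\cG]-\E[e^{\ii\<s,H_i\>}|\cG]\Big|\to0 .
\]
\end{lemma}

\begin{proof}
The quantity in absolute value is bounded, so we may work on $\Omega$. Fix $s$ and replace $b,c,e$ by the vectors $bs,cs,es$. Then $\Xi_i,A,B$ become scalars. Fix also $a,\phi$ as in Lemma~\ref{lem:stein}. Until the end of Step 3, constants may depend on $a$ and $s$.

Let $L$ be the maximum of $1$, of $\|g\|/\sqrt n$ in regression, and of $n^{-1/2}\|\varphi(Z)-\E\varphi(Z)\|_\op$ over
\[
\varphi\in\{\psi,\ \psi',\ a,\ a\psi',\ \phi',\ a\phi'\},
\]
each applied entrywise. These entries are sub-Gaussian, so $\E L\le C$. For each such $\varphi$, Cauchy--Schwarz gives, simultaneously for all $k\in\R^p$ with $\|k\|\le CK\sqrt n$,
\begin{equation}\label{eq:lln}
\av_i\Big|\frac1n\sum_jk_j\big(\varphi(z_{ij})-\E\varphi\big)\Big|\le\frac{CLK}{\sqrt n}\le CL\gamma .
\end{equation}
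In particular, $k$ may depend on $Z$.

\emph{Step 1: the vector fields.} Let $M$ be the matrix with entries $M_{ij}=n^{-1/2}(b_j+c_ja(z_{ij}))$. Its rows $M_i$ have norm at most $C$. Let $\zeta^i\in\R^{n\times p}$ have $i$-th row $M_i$ and all other rows zero. Put
\[
\xi^i=\Pi\zeta^i,\qquad D_i=\<\nabla\Psi,\xi^i\>-\dv\xi^i .
\]
We have $\sqrt n\,M=\mathbf 1(b+c)^\sT+(a(Z)-\E a(Z))\operatorname{diag}(c)$. Therefore
\[
\|MP_\cR\|_F\le C\gamma\sqrt n+CLK\sqrt T\le CL\gamma\sqrt n .
\]
Moreover, $\|\zeta^i-\xi^i\|_F^2\le\|P_\cR M_i\|^2+(P_\cL)_{ii}\|M_i\|^2$ and $\sum_i(P_\cL)_{ii}\le2T$. It follows that
\begin{equation}\label{eq:tangent}
\|\xi^i\|_F\le\|\zeta^i\|_F\le C,\qquad\av_i\|\zeta^i-\xi^i\|_F\le CL\gamma .
\end{equation}
Below, $\approx$ denotes equality up to an error whose absolute value, averaged over $i$, is at most $CL\gamma$.

\emph{Step 2: the derivative of $\Xi_i$.} Since $\omega'$ is bounded, \eqref{eq:tangent} and then \eqref{eq:lln} give
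\[
\partial_{\xi^i}\Xi_i=\frac1{\sqrt n}\sum_je_j\omega'(z_{ij})\xi^i_{ij}
\approx\frac1n\sum_je_j\omega'(z_{ij})\big(b_j+c_ja(z_{ij})\big)
\approx\frac{\bar\omega\<b,e\>+\E[a\omega']\<c,e\>}n .
\]

\emph{Step 3: the derivative of $D_i$.} The diagonal entries of the operator $\Pi$ are $\Pi_{ij}=(1-(P_\cL)_{ii})(1-(P_\cR)_{jj})$. Thus $\dv\xi^i=n^{-1/2}\sum_j\Pi_{ij}c_ja'(z_{ij})$, and
\begin{equation}\label{eq:dD}
\partial_{\xi^i}D_i=\nabla^2\Psi[\xi^i,\xi^i]+\frac1{\sqrt n}\sum_jc_j\Big((\Pi\nabla\Psi)_{ij}\,a'(z_{ij})-\Pi_{ij}\,a''(z_{ij})\Big)\xi^i_{ij}.
\end{equation}
Here $\nabla\Psi=\psi(Z)-\kappa\sigma g\theta^\sT/\sqrt n$. Every matrix $A'$ satisfies $\|A'-\Pi A'\|_F^2\le2T\|A'\|_\op^2$. Hence
\[
\|\Pi\nabla\Psi-\psi(Z)\|_F\le CL\sqrt{nT},\qquad\sum_{i,j}(1-\Pi_{ij})^2\le\sum_{i,j}\big((P_\cL)_{ii}+(P_\cR)_{jj}\big)\le CnT .
\]
In \eqref{eq:dD}, replace $(\Pi\nabla\Psi)_{ij}$ by $\psi(z_{ij})$ and $\Pi_{ij}$ by $1$. By Cauchy--Schwarz in $j$ and then in $i$, the average cost is at most $CLK\sqrt{T/n}\le CL\gamma$. Next replace $\xi^i$ by $\zeta^i$. This is allowed by \eqref{eq:tangent}, because the operator $\nabla^2\Psi$ and the function $\psi a'-a''$ are bounded, and $\|c\|\le C\sqrt n$. Using $\phi'=\psi'a+\psi a'-a''$ and then \eqref{eq:lln}, we obtain
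\begin{align*}
\partial_{\xi^i}D_i&\approx\frac1n\sum_j\big(b_j+c_ja(z_{ij})\big)\big(b_j\psi'(z_{ij})+c_j\phi'(z_{ij})\big)+\kappa\Big(\frac1n\sum_j\theta_j\big(b_j+c_ja(z_{ij})\big)\Big)^2\\
&\approx\frac{I_f\|b\|^2+\E[\phi'+a\psi']\<b,c\>+\E[a\phi']\|c\|^2}n+\kappa\frac{\<b+c,\theta\>^2}{n^2}.
\end{align*}
For the last term we used that the expression being squared is bounded.

By Lemma~\ref{lem:stein}, the final expressions in Steps 2 and 3 are within $C'\alpha$ of $A$ and $B$, where $C'$ does not depend on $a$. We now let $a$ depend on $n$, with $\alpha\to0$ sufficiently slowly. Then
\begin{equation}\label{eq:err}
\E\big[\mathbf 1_\Omega\av_i\mathcal E_i\big]\to0,\qquad\mathcal E_i=|\partial_{\xi^i}\Xi_i-A|+|\partial_{\xi^i}D_i-B| .
\end{equation}
Both differences are quadratic forms in $s$, so one choice of $a$ works for all $s$.

\emph{Step 4: characteristic functions.} For $x\in[0,1]$, put $\chi_i(x)=\E[e^{\ii(\Xi_i-xD_i)}|\cG]$. By \eqref{eq:ibp},
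\[
\chi_i'(x)=-\ii\,\E[D_ie^{\ii(\Xi_i-xD_i)}|\cG]=\E\big[(\partial_{\xi^i}\Xi_i-x\,\partial_{\xi^i}D_i)e^{\ii(\Xi_i-xD_i)}\big|\cG\big].
\]
So $|\chi_i'(x)-(A-xB)\chi_i(x)|\le\E[\mathcal E_i|\cG]$. As $A$ and $B$ are bounded on $\Omega$, integration gives
\[
\big|\chi_i(1)-e^{A-B/2}\chi_i(0)\big|\le C\,\E[\mathcal E_i|\cG].
\]
Now restore the dependence on $s$. The scalar $D_i$ is linear in $s$, so it defines a vector, again denoted $D_i$. The scalar $A-B/2$ becomes $\<s,\Sigma s\>/2$. On $\Omega$, put
\[
H_i=\Xi_i-D_i+(\Sigma-\Sigma_0+\alpha_nI_r)^{1/2}G,
\]
with an independent $G\sim\normal(0,I_r)$. Off $\Omega$, put $H_i=0$. The claim follows from \eqref{eq:err}.
\end{proof}

\subsection{The four experiments}

Let $m$ be the witness for $\cR_\tau$ in a row experiment, and for $\cL_\tau$ in a column experiment. Take $\Omega=\Omega_\theta$ or $\Omega=\Omega_\lambda$ accordingly. Both $m$ and $\Omega$ are $\cG$-measurable. On $\Omega$, we have $\|P_\cR(\bar\theta-m)\|_F\le4\gamma\sqrt n$ in the first case and $\|P_\cL(\bar\lambda-m)\|_F\le4\gamma\sqrt n$ in the second. All $o(1)$ terms below are uniform on $\Omega$.

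\paragraph{Low-rank.} For rows, apply Lemma~\ref{lem:flow} with $\omega=\psi$, $e=\theta$, $b=\bar\theta$ and $c=-m$. The cross terms cancel up to $o(1)$, and
\[
\Sigma=\frac{I_f\,\theta^\sT\theta-m^\sT m}n+o(1)\succeq J-\hat Q-o(1)I_r .
\]
The Fisher information does not multiply $m^\sT m$, which is why it is absent from the theorem. By \eqref{eq:lan}, $N_i=\Xi_i+o_P(1)$. This proves Lemma~\ref{lem:gauss} for rows. The case of columns is symmetric.

\paragraph{Regression, columns.} Apply Lemma~\ref{lem:flow} to $Z^\sT$, with $\omega$ the identity, $e=\lambda$, $b=0$ and $c=\bar\lambda-m$. Then $\Xi_j=(X^\sT\lambda)_j$ and
\[
\Sigma=\frac{\|\lambda\|^2-\|m\|^2}n+o(1)\ge\sigma^{-2}-Q-o(1).
\]
By \eqref{eq:Scol}, $N_j=\Xi_j+(Mg')_j/\sigma+o_P(1)$, where $M$ is the matrix in that equation. Given all variables except $g'$, the middle term is centered Gaussian with variance $J_n-(X^\sT X)_{jj}/\sigma^2=J-\sigma^{-2}+o_P(1)$. Thus $e^{Js^2/2}\E[e^{\ii sN_j}|\cG]-e^{s^2/(2\sigma^2)}\E[e^{\ii s\Xi_j}|\cG]$ tends to zero in mean, uniformly in $j$. The claim follows.

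\paragraph{Regression, rows.} If $\Delta=0$, then $\Gamma=J$ and we take $H_i=N_i$. Otherwise, put $k=\<\bar\theta-m,\theta\>/n$. The bound $\|m\|^2\le n\hat Q$ gives
\[
\|\bar\theta-m\|^2/n\le2k-\Delta+o(1)\le k^2/\Delta+o(1).
\]
In particular, $k\ge\Delta/3$ for large $n$. Let $\vartheta=\Delta/(\Delta+\sigma^2)$. Apply Lemma~\ref{lem:flow} with $\omega$ the identity, $e=\theta/\sigma^2$, $b=0$ and $c=\vartheta(\bar\theta-m)/k$. Then $\Xi_i=S_i$ and $\<c,\theta\>/n=\vartheta$, so
\[
\Sigma\ge\frac{2\vartheta}{\sigma^2}-\frac{\vartheta^2}\Delta-\frac{\vartheta^2}{\sigma^2}-o(1)=\frac\vartheta{\sigma^2}-o(1)=J-\Gamma-o(1).
\]
Finally, $N_i=\Xi_i-J\tilde y_i$. Subtract the same $\cG$-measurable term $J\tilde y_i$ from $H_i$. \qed

\section{Comparison with the scalar channels (Lemma \ref{lem:compare})}\label{app:compare}

Since $\P(E)$ is bounded below, convergence in probability and in mean persist under $\P(\cdot|E)$. Under this measure, $(\beta_I,\nu_I,N_I)$ converges in law to $(\beta,\nu,N)$ by Lemma~\ref{lem:product}(b). Because $E\in\cG$, Lemma~\ref{lem:gauss} and L\'evy's continuity theorem show that $H_I$ converges in law to $\normal(0,\Gamma)$. Along a further subsequence, therefore,
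\[
(\beta_I,\nu_I,N_I,H_I,d_I)\ \Rightarrow\ (\beta,\nu,N,H,d).
\]
Put $S=J\beta+N$.

\emph{Step 1: $d$ is independent of $\beta$ given $(\nu,S)$.} Let $\varphi,\chi$ be bounded and continuous. For each vector $d'$ in the list, the terms of
\[
\av_i\big(\varphi(\beta_i)-\E[\varphi(\beta_i)|\cD]\big)\chi(\nu_i,S_i,d_i')
\]
are bounded, and are independent and centered under $\P(\cdot|\cD)$. By Hoeffding's inequality and a union bound, these averages tend to zero in probability, uniformly over the list. Lemma~\ref{lem:product}(c) and the continuity of $\pi$ now give
\[
\E\big[\big(\varphi(\beta)-\pi(\varphi|\nu,S)\big)\chi(\nu,S,d)\big]=0 .
\]
This proves the claim. Write $\sk(\cdot|\nu,S)$ for the conditional law of $d$ given $(\beta,\nu,S)$.

\emph{Step 2: lowering the precision from $J$ to $\Gamma$.} In Lemma~\ref{lem:gauss}, we may multiply by the $\cG$-measurable variable $\mathbf 1_E\,\chi(\beta_i,\nu_i,d_i)$. In the limit,
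\[
e^{\<s,Js\>/2}\,\E[\chi(\beta,\nu,d)e^{\ii\<s,N\>}]=e^{\<s,\Gamma s\>/2}\,\E[\chi(\beta,\nu,d)e^{\ii\<s,H\>}].
\]
Taking $\chi$ free of $d$ shows that $H\sim\normal(0,\Gamma)$ is independent of $(\beta,\nu)$. By separability, for almost every $(\beta,\nu)$ the conditional version of this identity holds for all $s$ and all continuous functions $\varphi$ of $d$. Both sides are entire in $s$, since $N$ and $H$ are conditionally Gaussian. Hence, for all real $s$,
\[
\E\big[\varphi(d)e^{\<s,N\>-\<s,Js\>/2}\big|\beta,\nu\big]=\E\big[\varphi(d)e^{\<s,H\>-\<s,\Gamma s\>/2}\big|\beta,\nu\big].
\]
The exponential factors shift $N$ by $Js$ and $H$ by $\Gamma s$. Let $\sk'_\beta(\cdot|\nu,\Gamma\beta+H)$ be the conditional law of $d$ given $(\beta,\nu,\Gamma\beta+H)$, and define $\sk'(\cdot|\nu,\cdot)=\int\sk'_b(\cdot|\nu,\cdot)\,\nu(\mathrm db)$. Take $s=x-\beta$, and average over $\beta$, whose law given $\nu$ is $\nu$. For almost every $\nu$, we get
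\begin{equation}\label{eq:garble}
\E_G\,\sk(\varphi\,|\,\nu,Jx+J^{1/2}G)=\E_G\,\sk'(\varphi\,|\,\nu,\Gamma x+\Gamma^{1/2}G)\qquad\text{for all }x\in\R^r .
\end{equation}

\emph{Step 3: conclusion.} In the first three experiments, put $x=\beta$ in \eqref{eq:garble}. The law of $(\beta,d)$ is then reproduced by drawing $d$ from $\sk'(\cdot|\nu,\Gamma\beta+\Gamma^{1/2}G)$. This is a randomized function of the scalar observation, as required.

For regression rows, $\lambda_i=\beta_i/\sigma^2-S_i$, so we need the joint law of $(\beta,S,d)$. In the scalar model \eqref{eq:Hreg}, with $\hat Q$ replaced by $\hat Q\wedge\rho$, realize
\[
\beta=\tilde Y,\qquad S=\frac{\hat Q^{1/2}G_0+\Delta^{1/2}G_2}{\sigma^2},\qquad S'=\frac{\hat Q^{1/2}G_0}{\Delta+\sigma^2}.
\]
Then $\Lambda=\beta/\sigma^2-S$. Given $\beta$, Gaussian conditioning gives $S\sim\normal(J\beta,J)$ and $S'\sim\normal(\Gamma\beta,\Gamma)$. Also, $S'$ is independent of $(\beta,\nu)$ given $S$. For fixed $\nu$, identity \eqref{eq:garble} therefore says that the bounded functions
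\[
s\mapsto\sk(\varphi|\nu,s)\qquad\text{and}\qquad s\mapsto\E\big[\sk'(\varphi|\nu,S')\,\big|\,S=s\big]
\]
have the same convolution with $\normal(0,J)$. Since $J>0$, they agree almost everywhere. So drawing $d$ from $\sk'(\cdot|\nu,S')$ reproduces the law of $(\beta,S,d)$. Both $\nu$ and $S'$ are functions of $O_\Lambda(\hat Q)$. \qed

\section{Weakening the assumptions (Corollary \ref{cor:lip})}

Fix $\alpha\in(0,1)$. Clip each $z_{ij}$, recenter it, add a small independent Gaussian, and rescale. This gives entries $z_{ij}'$ that satisfy \textsf{A1} and $\E(z_{ij}-z'_{ij})^2\le\alpha$. They also satisfy \textsf{A2}: if $z'=z_0+sG$ with $z_0$ bounded, then $\psi'(z')=s^{-2}-s^{-4}\operatorname{Var}(z_0|z')$ is bounded. If $Z$ is Gaussian, take $Z'=Z$. Form $X'$ from $Z'$. By \cite{YBK88}, with probability tending to one,
\[
\|X-X'\|_\op\le C\sqrt\alpha,\qquad\|X\|_\op+\|X'\|_\op\le C,
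\]
where $C$ does not depend on $\alpha$.

In regression, also put $\theta'=\sqrt{1-\alpha}\,\theta$ and $y'_i=h(\<x_i',\theta'\>+\sigma g_i+\sqrt{\alpha\rho}\,g_i'',w_i)$, with fresh standard normals $g_i''$. Given $\theta$, the first arguments of $h$ in $y_i$ and $y_i'$ converge jointly, in law and in second moment, to a Gaussian pair $(\tilde Y,\tilde Y')$. If $Z$ is Gaussian, they converge in total variation. Both variances equal $\rho+\sigma^2$, and the correlation tends to $1$ as $\alpha\to0$. The growth and continuity assumptions on $h$ give
\[
\|y-y'\|^2/n\to\E\big(h(\tilde Y,W)-h(\tilde Y',W)\big)^2
\]
in probability. This limit vanishes as $\alpha\to0$, by strong continuity of the Ornstein--Uhlenbeck semigroup on $L^2$.

Run the method on the primed data, and call its output $\hat\theta'$. By induction over the queries, both outputs have norm $O_P(\sqrt n)$, uniformly in $\alpha$, and $\|\hat\theta-\hat\theta'\|_F/\sqrt n\to0$ in probability as $n\to\infty$ and then $\alpha\to0$. Since $\ell$ is pseudo-Lipschitz, it suffices to bound $\av_j\ell(\theta_j,\hat\theta_j')$ from below.

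In the low-rank model, this is Theorem~\ref{thm:mat}. In regression, the primed model satisfies \textsf{R2} with noise variance $\sigma^2+\alpha\rho$. By \eqref{eq:Hreg}, its map $\cH'$ equals $\cH$ on $[0,(1-\alpha)\rho]$. As $\alpha$ is arbitrary, this also shows that $\cH$ is nondecreasing on $[0,\rho)$ when $\sigma=0$; by \textsf{R1}, the unperturbed recursion stays in that interval. Further, $\cV'(q)=(1-\alpha)\cV((1-\alpha)q)\le\cV(q)$. Hence $Q'_t\le Q_t$. Theorem~\ref{thm:reg}, with the loss $\ell(\cdot/\sqrt{1-\alpha},\cdot)$, gives the lower bound $R_\ell((1-\alpha)Q_t')\ge R_\ell(Q_t)$. \qed

\section{Proofs for the two examples}

Suppose that $\Phi(0)=0$ and $\Phi'(0)<1$. Then $Q_\infty=0$ by \eqref{eq:crossing}. Since $\cV(0)=0$ and $\|\theta\|^2/p\to\snr$, the bound \eqref{eq:overlap} shows that weak recovery needs linearly many queries. It remains to expand $\Phi$ at zero.

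For the three-point prior, $\E[\Theta|\sqrt q\,\Theta+G=x]$ is an odd function of $\sqrt q\,x$. Its derivative in that argument is the posterior variance, which is bounded and tends to $\snr$ as $q\to0$. By dominated convergence, $\cV(q)=\snr^2q+o(q)$.

For Corollary~\ref{cor:pca}, we have $\cH(\hat Q)=\hat Q/(1+\hat Q)$. Hence $\Phi'(0)=\snr^2/\delta<1$.

For Corollary~\ref{cor:pr}, put $\mu_0=\hat Q^{1/2}G_0$. Since $Y=|\tilde Y|$, we have $\E[\tilde Y|Y,G_0]=Y\tanh(Y\mu_0/\tilde\tau^2)$. By dominated convergence,
\[
\cH(\hat Q)=\frac{\E\big(Y\tanh(Y\mu_0/\tilde\tau^2)-\mu_0\big)^2}{\tilde\tau^4}
=\frac{\E(G_1^2-1)^2}{(\rho+\sigma^2)^2}\,\hat Q+o(\hat Q)=\frac{2\hat Q}{(\rho+\sigma^2)^2}+o(\hat Q).
\]
As $\snr=\delta\rho$, this gives $\Phi'(0)=2\delta\rho^2/(\rho+\sigma^2)^2<1$. \qed

\end{appendices}
\end{document}
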